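# Bregman–Gromov–Wasserstein Clustering: A Robust Counterexample to Infinite-Horizon Floor Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman–Gromov–Wasserstein (BGW) clustering alternates mirror descent on a transport plan with updates of a prototype relation, keeping every entry of the plan above a floor τ. Over a finite horizon, the iterates are known to lie within O(τ) of the zero-floor iterates. We show that this does not extend to the infinite horizon when the full prototype relation is learned. For every m, we construct an open set of weighted graphs, each with an open set of starts, on which the zero-floor run converges but the limiting partition at floor τ has no limit as τ ↓ 0. Each of 2^m partitions is returned on nearly a fraction 2^{−m} of the scales log(1/τ). The construction uses heat kernels, uniform node masses, and 4m+3 prototypes. It can be carried out for any analytic generator of positive curvature and with arbitrarily small steps. In the other direction, suppose the zero-floor run converges to a hard partition with a strict gradient margin. We prove that the O(τ) bound then holds for all time if no cluster is empty, or if the off-diagonal prototype entries are prescribed.

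## 1 Introduction

Gromov–Wasserstein (GW) partitioners couple a graph to a small target whose nodes stand for clusters (Xu et al., 2019; Vincent-Cuaz et al., 2022). BGW clustering (Anonymous, 2026) also learns the relation on that target. Its convergence theorem requires a floor τ > 0 on the entries of the coupling. Two further results support treating the floor as a technical device: limits of floored critical points are critical, and the floored and unfloored runs differ by at most $C_J\tau$ during J outer blocks. That paper leaves open what happens beyond a finite horizon.

We show that an arbitrarily small floor can decide the clustering. A learned prototype depends on the *normalized* column of the plan. When a cluster empties, the floor therefore changes its prototype by an amount that does not vanish with τ. The moving prototype can pass near a community and capture it. Whether it does depends on where the discrete iterates fall along its path, and hence on log(1/τ) modulo a fixed period.

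We prove three results.

1. For the full prototype model, we construct open sets of graphs and starts on which the output is nearly equidistributed over exponentially many partitions as τ ↓ 0. The step-size condition of the BGW convergence theorem holds with any prescribed safety factor.
2. The worst-case horizon of floor consistency is of order log(1/τ), and the best constant $C_J$ grows exponentially in J on these instances.
3. At a hard limit with a strict gradient margin, an O(τ) bound holds uniformly in time unless there are both an empty cluster and learned off-diagonal prototype entries.

## 2 The BGW Solver and Its Empty Clusters

### 2.1 Objective and updates

Let D be a symmetric N×N relation. For a weighted graph with normalized Laplacian L, it is the heat kernel $e^{-t_{\rm heat}L}$. A *plan* is a nonnegative N×K matrix π whose row sums are given masses $\mu_i>0$, with $\sum_i\mu_i=1$. The objective is

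$$F_\lambda(\pi,D')=\sum_{i,j,k,l}B_\varphi(D'_{kl},D_{ij})\pi_{ik}\pi_{jl}-\lambda\|\pi\|_F^2 ,$$

where λ ≥ 0 and $B_\varphi$ is the Bregman divergence of a generator φ. Unless stated otherwise, all entries of D′ are learned. This is the model of Theorem 1 in Anonymous (2026).

The *shape* of column k is the probability vector $p_k=\pi_{\cdot k}/\sum_i\pi_{ik}$. The prototype update is

$$D'_{kl}=h(p_k,p_l),\qquad h(p,p')=(\varphi')^{-1}\Big(\sum_{i,j}p_ip'_j\,\varphi'(D_{ij})\Big).$$

For a list of shapes $P=(p_k)$, the gradient in π is

$$g_{ik}(\pi,P)=2\sum_{j,l}B_\varphi\big(h(p_k,p_l),D_{ij}\big)\pi_{jl}-2\lambda\pi_{ik}. \tag{1}$$

A mirror step with floor τ ≥ 0 and inverse step size ε is

$$\pi^+_{ik}=\max\big\{\tau,\ \pi_{ik}\,e^{(\gamma_i-g_{ik})/\varepsilon}\big\}, \tag{2}$$

where $\gamma_i$ restores the row sum. An *outer block* computes P from the current plan and takes $n_{\rm inner}$ steps with P fixed. Put $\eta=n_{\rm inner}/\varepsilon$, and let $\pi^t_\tau$ be the plan after t blocks. We use no stopping test.

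The convergence theorem of Anonymous (2026) applies when τ > 0 and $\varepsilon>\overline L_{\rm rel}$. Here $\overline L_{\rm rel}$ is the supremum of

$$\frac{[\langle \Delta,\nabla_\pi^2F_\lambda\,\Delta\rangle]_+}{\sum_{ik}\Delta_{ik}^2/(\mu_i-(K-1)\tau)}$$

over nonzero Δ with zero row sums and over D′ with entries in $[\min D,\max D]$.

A labeling y has the *hard plan* $\pi^y_{ik}=\mu_i\mathbf 1\{k=y(i)\}$. A floored run *terminates at y* if, from some block on, $\pi_{ik}=\tau$ for all $k\ne y(i)$.

### 2.2 Gains and the floor-scale map

Fix a labeling y. Call a label *occupied* if y uses it and *spare* otherwise. Let $p_l^*$ be the shapes of the occupied columns of $\pi^y$. Define

$$Q_i(p)=2\sum_j\mu_jB_\varphi\big(h(p,p^*_{y(j)}),D_{ij}\big),\qquad \rho_i(p)=Q_i(p^*_{y(i)})-2\lambda\mu_i-Q_i(p). \tag{3}$$

The *gain* $\rho_i(p)$ measures how much node i prefers a massless cluster of shape p to its own cluster. Near $\pi^y$, a spare column divided by τ evolves approximately under the map

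$$\mathcal T(w)_i=\max\big\{1,\ w_i\exp\big(\eta\rho_i(w/\|w\|_1)\big)\big\},\qquad w\in[1,\infty)^N. \tag{4}$$

Lemma 2 gives the error. The map 𝒯 does not involve τ. The floor only determines which of its orbits the solver follows.

## 3 Nonconvergence and Consistency

### 3.1 Near-equidistribution as the floor vanishes

**Theorem 1 (The floor selects the partition).** *Fix integers $m,n,n_{\rm inner}\ge1$, a number δ ∈ (0,1), and a generator φ that is analytic on (0,∞) with φ″ > 0. Put*

$$K=4m+3,\qquad N=mn+\lceil200n\sqrt m\rceil+5m+2 .$$

*There exist a weighted graph on N nodes (with loops), positive parameters $t_{\rm heat},\lambda,\varepsilon,U_0$, disjoint communities $A_1,\dots,A_m$ of n nodes each, and labelings y and $y^S$ for $S\subseteq\{1,\dots,m\}$, with the following properties for uniform μ and every start in a nonempty open set of positive plans.*

1. *For every admissible floor, $\overline L_{\rm rel}<\delta\varepsilon$, and no block changes an entry of π by more than a factor 1+δ.*
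2. *The zero-floor run converges to $\pi^y$. The labeling y puts all communities in one cluster and has m spare labels.*
3. *The labeling $y^S$ uses every label. Each $A_k$ with $k\in S$ is a cluster of $y^S$, and the other communities lie together in one cluster.*
4. *For every S and all sufficiently large U, the run with floor $\tau=e^{-u}$ terminates at $y^S$ within O(u) blocks for a set of $u\in[U,U+U_0]$ of measure at least*
$$(1-\delta)\,2^{-m}\,U_0 .$$

*The conclusions, with a suitable open set of starts, persist under all sufficiently small perturbations of the edge weights, $t_{\rm heat}$, μ, λ, and ε.*

In particular, $\lim_{\tau\downarrow0}\lim_{t\to\infty}\pi^t_\tau$ does not exist, although the limit in the other order does. With n = 1, one graph and one start give $2^{\Omega(N)}$ recurring outputs. With n = m, the communities contain a fraction $1-O(m^{-1/2})$ of the nodes. As τ decreases, the solver then recovers every community infinitely often, and infinitely often recovers none.

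### 3.2 The consistency horizon

For a positive start with smallest entry $\pi_{\min}$, define

$$C_J=\sup_{0<\tau<\pi_{\min}}\ \tau^{-1}\max_{t\le J}\|\pi^t_\tau-\pi^t_0\|_F .$$

**Corollary 1 (Logarithmic horizon).** *For every instance and positive start there is c > 0 such that $\pi^t_\tau=\pi^t_0$ for all small τ and all $t\le c\log(1/\tau)$. Moreover, $C_J\le e^{O(J)}$. For the instances and starts of Theorem 1, the two runs are a fixed distance apart after $O(\log(1/\tau))$ blocks at the floors in part 4, and $C_J=e^{\Theta(J)}$ as J → ∞.*

### 3.3 Infinite-horizon consistency

**Theorem 2 (Uniform floor error).** *Suppose the zero-floor run from a positive start converges to a hard plan $\pi^y$. Suppose also that, for some ν > 0, all its sufficiently late mirror steps satisfy $g_{ik}\ge g_{i,y(i)}+\nu$ whenever $k\ne y(i)$. Assume that either*

*(a) y uses all K labels, or*

*(b) the off-diagonal entries of D′ are prescribed, and the diagonal is learned or prescribed.*

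*Then there is C < ∞ such that $\sup_{t\ge0}\|\pi^t_\tau-\pi^t_0\|_F\le C\tau$ for all sufficiently small τ.*

The zero-floor runs of Theorem 1 satisfy the convergence and margin hypotheses. Hence the assumption "(a) or (b)" cannot be removed.

## 4 The Construction

We first build an instance with generator $x^2/2$, uniform masses, and a Gram matrix W as its relation. Appendix D transfers it to heat kernels and general generators.

### 4.1 Communities, survivors, and decoys

Let κ > 0 be small. Put

$$b=\frac N{\eta n},\qquad \zeta=\sqrt{b(b+1)+\tfrac1{16}},\qquad \Delta=\tfrac32\eta\kappa^2,\qquad \sigma=\frac{N+1}{2N}\,\kappa\Delta. \tag{5}$$

Choose $r_1,\dots,r_m$ so that the numbers $1/r_k$ lie in $[2\kappa^{-2},\,2\kappa^{-2}+\frac14]$ and are linearly independent over ℚ.

Each node receives a vector $a_i\in\mathbb R^{3m+1}$. Denote an orthonormal basis by $\mathbf e_0$ and $\mathbf e_k,\mathbf f_k,\mathbf f_k'$ for $1\le k\le m$. For each k there are the following *active* nodes, with associated numbers $R_i$.

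| Nodes | $a_i$ | $R_i$ |
|---|---|---|
| one survivor $v_k$ | $2\kappa\mathbf e_k$ | $-r_k$ |
| n community nodes $A_k$ | $\kappa\mathbf e_k+\mathbf f_k$ | $1+\zeta^2\sigma^2$ |
| one decoy $d_k$ | $\frac\kappa2\mathbf e_k+\mathbf f_k'$ | $1+\kappa^2/16$ |

### 4.2 Ballast and landmarks

Let $n_0=\lceil200n\sqrt m\rceil$, $N_0=mn+2m+n_0$, and $\alpha=n_0/(100N_0)$. Define $\bar a$ by

$$\bar a\cdot\mathbf e_0=\alpha,\qquad 2a_i\cdot\bar a=|a_i|^2-R_i\quad\text{for active }i .$$

This triangular system gives $\bar a=\alpha\mathbf e_0+O(\kappa)$. Set $\lambda=N|\bar a|^2/2$.

Add $n_0$ *ballast* nodes at a common point, chosen so that the $N_0$ active and ballast nodes have mean $\bar a$. These $N_0$ nodes form the *bulk*.

Next take the 3m+2 vertices $\mathbf u_j$ of a regular simplex, with $\sum_j\mathbf u_j=0$ and $\sum_j\mathbf u_j\mathbf u_j^\top=I$. Add *landmarks* at $\ell\mathbf u_j-N_0\bar a/(3m+2)$, where ℓ is large. The vectors of all N nodes now sum to zero. Define

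$$\Sigma=\frac1N\Big(N_0\,\bar a\bar a^\top+\sum_{j\text{ landmark}}a_ja_j^\top\Big),\qquad W_{ij}=a_i^\top\Sigma^{-1/2}a_j. \tag{6}$$

The labeling y has the bulk as one cluster and each landmark as a singleton. The labels 1,…,m are spare. The labeling $y^S$ moves $A_k$ to label k when $k\in S$, and moves $d_k$ there otherwise.

### 4.3 The selection mechanism

Write $c(p)=\sum_ip_ia_i$ for the centroid of a shape. The normalization in (6) gives each active node the gain $R_i-|a_i-c(p)|^2$.

Spare column k starts concentrated on $v_k$ and loses a factor of about $e^{-\eta r_k}$ per block. Without a floor, it does so forever. With a floor, its shape eventually flattens, and its centroid moves from $2\kappa\mathbf e_k$ toward 0.

On the way, the centroid grazes the ball in which $A_k$ has positive gain. The constant ζ is chosen so that the community captures the column for half of the possible phases of the discrete motion. For the other half, the centroid passes on and the decoy captures it. Rational independence makes the m phases jointly equidistributed in log(1/τ).

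## 5 Related Work and Discussion

The closest results are Theorem 2 and Proposition 1 of Anonymous (2026), on vanishing-floor landscapes and finite horizons. Both are compatible with Theorem 1, since neither says which critical point a run selects.

Nonconvergence under vanishing regularization is known for zero-temperature Gibbs states (Chazottes & Hochman, 2010) and for entropic optimal transport (Gwóźdź, 2026). The latter example builds infinitely many scales into a cost on a Cantor space, and its set of cluster points is connected. Entropic regularization of a finite linear program does converge (Cominetti & San Martín, 1994). Our example concerns the output of a descent method on a finite graph. It is stable under perturbation of the data and gives the frequency of each outcome.

For mirror descent, Vansover-Hager et al. (2026) prove exponential sensitivity to initialization, and Palaiopanos et al. (2017) exhibit cycles and chaos at large steps. In Theorem 1 the start is fixed, the steps are small, and every run converges. Berthier & Pillaud-Vivien (2026) obtain limiting dynamics for continuous mirror flows on convex quadratics as the start approaches the boundary. The phase that prevents a limit here comes from discrete time.

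**Origins of the tools.** Lower bounds on cluster sizes are a classical remedy for empty k-means clusters (Bradley et al., 2000). Beier & Eckstein (2026) relate inner-product GW quantization to k-means, and (6) is an instance of that relationship. The idea that discretization acts as a rapid periodic forcing appears in Fiedler & Scheurle (1996). We also use the Kronecker–Weyl theorem and the bounded-distortion estimate of one-dimensional dynamics (Katok & Hasselblatt, 1995).

## 6 Conclusion

With a fully learned prototype relation, floor consistency can end after order log(1/τ) blocks, and the floor can then select among exponentially many partitions. At hard limits with a strict margin, this requires both an empty cluster and learned off-diagonal entries.

The counterexample has limitations. Its graphs are dense, weighted, and tuned to the step size. Its starts lie near a plan with empty clusters. The neighborhoods and floors involved may be extremely small, and a fixed stopping tolerance could end a run before the floor acts. We make no negative claim about the diagonal model used in the benchmarks of Anonymous (2026).

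# Appendix

Appendix A gives two estimates for the solver. Appendix B turns orbits of 𝒯 into outputs of the solver, stably in the data. Appendix C checks that criterion for the construction. Appendix D passes to heat kernels and proves Theorem 1 and Corollary 1. Appendix E proves Theorem 2.

## A Shared Lemmas

An *instance* is a tuple (D, μ, λ, ε, φ). Here D is real symmetric, and φ is $C^2$ with φ″ > 0 on a compact interval containing the entries of D in its interior. Instances are *nearby* if their numerical data are close and their functions φ″ are uniformly close. The integers $N,K,n_{\rm inner}$ stay fixed.

Both h and $B_\varphi$ depend on φ only through φ″. Thus g and ρ are continuous in the instance. They are also Lipschitz in the plans and shapes, with locally uniform constants.

Let $B_{\max}$ be the largest value of $B_\varphi(D'_{kl},D_{ij})$ over admissible prototypes. Put

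$$G=2B_{\max}+2\lambda\max_i\mu_i,\qquad \bar g_i=\sum_k\pi_{ik}g_{ik}/\mu_i .$$

**Lemma 1 (One mirror step).** *In (2), $\min_kg_{ik}\le\gamma_i\le\bar g_i$. Each entry changes by a factor in $[e^{-G/\varepsilon},e^{G/\varepsilon}]$. Also, $\overline L_{\rm rel}\le2KB_{\max}$.*

*Proof.* The row sum in (2) is nondecreasing in $\gamma_i$, and strictly increasing where it exceeds Kτ. At $\gamma_i=\min_kg_{ik}$ no entry increases, so the sum is at most $\mu_i$. At $\gamma_i=\bar g_i$ it is at least $\mu_i$, by Jensen's inequality. This proves the first claim. The second follows from $|g_{ik}-g_{il}|\le G$. For the third, Cauchy–Schwarz with the entrywise $\ell_1$ norm gives

$$\langle\Delta,\nabla^2_\pi F_\lambda\Delta\rangle\le2B_{\max}\|\Delta\|_1^2\le2KB_{\max}\sum_{ik}\Delta_{ik}^2/\mu_i .\qquad\square$$

Define the *defect* of a plan relative to y by $\beta=\sum_i\sum_{k\ne y(i)}\pi_{ik}$.

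**Lemma 2 (One block near a hard plan).** *If a block starts from a positive plan with small defect β, then for $k\neq y(i)$ it replaces $\pi_{ik}$ by*

$$\max\big\{\tau,\ \pi_{ik}\exp\big(\eta\rho_i(p_k)+O(\beta)\big)\big\}. \tag{7}$$

*The error is uniform in τ ≥ 0 and in the spare shapes.*

*Proof.* By Lemma 1, the defect is O(β) throughout the block. The occupied shapes are $p_l^*+O(\beta)$. Hence (1) gives

$$g_{i,y(i)}-g_{ik}=\rho_i(p_k)+O(\beta)$$

at every inner step. The entry $(i,y(i))$ stays at $\mu_i-O(\beta)>\tau$, so $\gamma_i=g_{i,y(i)}+O(\beta)$.

Each inner step therefore acts on $\pi_{ik}$ by $x\mapsto\max\{\tau,xe^a\}$ with $a=\rho_i(p_k)/\varepsilon+O(\beta)$. This map is monotone in x and a. For constant a, its j-th iterate on $x\ge\tau$ is $\max\{\tau,xe^{ja}\}$. Comparison with the largest and smallest a gives (7). □

## B From Floor-Scale Orbits to Returned Partitions

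Fix y with spare labels 1,…,m. Write $\mathbf 1_v$ for the indicator vector of node v, and put $\Gamma=\max_{i,p}\rho_i(p)$. We use two conditions on the gains.

**(A1)** For occupied $l\ne y(i)$, we have $\rho_i(p_l^*)<0$. For each spare k there is a node $v_k$ with

$$\max_{i\ne v_k}\rho_i(\mathbf 1_{v_k})<\rho_{v_k}(\mathbf 1_{v_k})=:-r_k<0 .$$

**(A2)** The numbers $1/r_k$ are linearly independent over ℚ, and $\Gamma\max_{k,l}|1/r_k-1/r_l|<1$.

A *pattern* is a list $V=(V_1,\dots,V_m)$ of disjoint nonempty node sets whose union omits at least one node of every occupied cluster. Let $y^V$ be obtained from y by moving $V_k$ to label k. An entry (i,k) is *allowed* if $k\in\{y(i),y^V(i)\}$, and *forbidden* otherwise.

An orbit of 𝒯 *settles on* $V_k$ if its coordinates in $V_k$ tend to infinity and all others are eventually 1. Define the ray $w_k(x)=\mathbf 1+(e^x-1)\mathbf 1_{v_k}$. For θ ∈ (0,1), we use two conditions on a pattern.

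**(B1)** Let $\pi,\tilde\pi$ be any plans supported on allowed entries. Let P consist of the occupied shapes of $\tilde\pi$ and, for each spare k, any probability vector on $V_k$. At (π,P), every forbidden entry satisfies $g_{ik}>\bar g_i$, and every $i\in V_k$ satisfies $g_{ik}<g_{i,y(i)}$.

**(B2)** For each k, there are arbitrarily large X such that the orbit of $w_k(x)$ settles on $V_k$ for all $x\in[X,X+\theta\eta r_k]$.

**Proposition 1 (Robust selection).** *Suppose a base instance satisfies (A1)–(A2), and each of finitely many patterns satisfies (B1)–(B2). Let $0<\theta'<\theta$. There is $U_0$ such that every nearby instance has a nonempty open set of starts with the following properties. The zero-floor run converges to $\pi^y$ with the margin required in Theorem 2. For each of the patterns V and all large U, the run with $\tau=e^{-u}$ terminates at $y^V$ in O(u) blocks for at least a fraction $(\theta')^m$ of $u\in[U,U+U_0]$.*

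*Proof.* The starts and $U_0$ will not depend on the pattern, so it suffices to treat one pattern.

**Step 1 (starts and the zero-floor run).** Call $\max_{i\ne v_k}\pi_{ik}/\pi_{v_kk}$ the *impurity* of spare column k. By (A1), there are $\nu,q,\beta_*>0$ such that, for nearby instances and $\beta\le\beta_*$, the exponents in (7) satisfy the following.

- In occupied columns, they are at most −ν.
- In a spare column of impurity at most q, the exponent of $v_k$ is at most −ν, and every other exponent is at least ν below it.

The exponent of $v_k$ equals

$$-\eta r_k+O(\text{impurity})+O(\beta), \tag{8}$$

with constants uniform over nearby instances.

Take the positive starts with defect $\beta_0<\beta_*/2$ and all impurities below q. At τ = 0, the defect and impurities contract by $e^{-\nu}$ per block. Thus $\pi^t_0\to\pi^y$ and $p_k\to\mathbf 1_{v_k}$, and (A1) gives the margin. The errors in (8) are summable, so for some constants $\xi_k$,

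$$\log(\pi^t_0)_{v_kk}=\xi_k-\eta r_kt+o(1). \tag{9}$$

**Step 2 (phases).** Choose ι > 0 with $\theta-6\iota>\theta'$. The Kronecker–Weyl theorem says that, for a linear flow on $\mathbb R^m/\mathbb Z^m$ with rationally independent frequencies, time averages of continuous functions converge to their integrals, uniformly in the starting point.

Apply it to the base frequencies $1/(\eta r_k)$. For some $U_0$, every orbit segment of duration $U_0$ spends at least a fraction $(\theta')^m$ of its time in $[3\iota,\theta-3\iota]^m$. Since $U_0$ is finite, the same holds for all nearby frequencies with the box $[2\iota,\theta-2\iota]^m$.

Using the base values of η and $r_k$, put $\iota'=\iota\eta\min_kr_k$ and take windows $I_k=[X_k,X_k+\theta\eta r_k]$ from (B2). The $X_k$ will be large, depending only on ι′ and the constants of Step 1.

For a nearby instance, call u *good* if there are integers $t_k$ such that each $u+\xi_k-\eta r_kt_k$ lies in $I_k$, at distance at least ι′ from its endpoints. At least a fraction $(\theta')^m$ of every interval of length $U_0$ is good.

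**Step 3 (absorbing sets).** Apply (B1) with $\pi=\tilde\pi=\pi^y$. For p supported on $V_k$, it shows that $\rho_i(p)>0$ on $V_k$ and $\rho_i(p)<0$ elsewhere. Define the relatively open set

$$\Omega_k=\{w\in[1,\infty)^N:\ w_i>M\text{ on }V_k,\ \ w_i<1+1/M\text{ elsewhere}\}.$$

For large M, these signs hold with a uniform margin on the shapes of $\Omega_k$. Hence 𝒯 preserves $\Omega_k$, and so does (7), in units of τ, when β is small.

The configurations in (B1) form a compact set. We may therefore choose M so that (B1) also holds with a uniform margin for nearby instances, spare shapes from $\Omega_k$, and plans with sufficiently small forbidden mass.

By (B2), the increasing open sets $\{x:\mathcal T^j(w_k(x))\in\Omega_k\}$ cover the compact window $I_k$. So for some $J_0$,

$$\mathcal T^{J_0}(w_k(I_k))\subset\Omega_k\qquad\text{for all }k. \tag{10}$$

Shrink the neighborhood of instances so that (10) persists.

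**Step 4 (arrival at the floor).** Fix an instance in this neighborhood, a start, and a large good u. Let $\tau=e^{-u}$. Then $t_k=u/(\eta r_k)+O(1)$. Put

$$t_+=\max_kt_k+J_0,\qquad x_k^t=\log(\pi^t_{v_kk}/\tau),\qquad 3\omega=1-\Gamma\max_{k,l}|1/r_k-1/r_l|>0 .$$

Let $t_0$ be a large constant independent of u. We prove by induction on $t\le t_+$ that

$$\beta_t\le\beta_0e^{-\nu t}+\tau^\omega, \tag{11}$$

$$\pi^t_{ik}\le\max\{\tau,\ qe^{-\nu t}\pi^t_{v_kk}\}\qquad(i\ne v_k,\ t\le t_k), \tag{12}$$

$$|x_k^t-(u+\xi_k-\eta r_kt)|\le\iota'\qquad(t_0\le t\le t_k). \tag{13}$$

For large u, the floored and zero-floor runs coincide up to time $t_0$, so Step 1 starts the induction.

For $t_0\le t\le t_k$, (13) gives $x_k^t\ge X_k+\eta r_k(t_k-t)$. By (12), the impurity is at most $\max\{e^{-x_k^t},qe^{-\nu t}\}\le q$. The exponent bounds of Step 1 then propagate (12).

Taking $X_k>\eta G$ ensures that the entry $(v_k,k)$ is not clipped in these blocks. Sum (8) from time $t_0$ and use (9). The left side of (13) at the next time is at most

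$$o_{t_0}(1)+Ce^{-X_k}+O(u\tau^\omega).$$

Here $o_{t_0}(1)\to0$ as $t_0\to\infty$, independently of u, and C is uniform over nearby instances and starts. Each term is below ι′/3 when $X_k$, then $t_0$, then u are large. This propagates (13).

For (11), the occupied columns and the spare columns with $t\le t_k$ contribute at most $\beta_0e^{-\nu t}+NK\tau$. Spare column k has mass O(τ) at time $t_k$. Afterwards its exponents are at most $\eta\Gamma+o(1)$, by (11) at earlier times. Up to time $t_+$, its mass is thus at most

$$O(\tau)\exp\big((\eta\Gamma+o(1))(t_+-t_k)\big)\le\tau^{3\omega-o(1)} .$$

This completes the induction.

Since $t_k\to\infty$ as $u\to\infty$, (12) and (13) show that column k equals $\tau w_k(x)$ at time $t_k$, for some $x\in I_k$. By (7) and (11), the rescaled column follows 𝒯 up to o(1) during the next $J_0$ blocks. By (10), it enters $\Omega_k$, and it stays there until time $t_+$.

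**Step 5 (termination).** We claim that after time $t_+$ no forbidden entry increases, and no entry (i,k) with $i\in V_k$ decreases.

As long as this holds, the rescaled spare columns stay in $\Omega_k$, and the forbidden mass is at most $\beta_{t_+}=o(1)$. So (B1) holds with a uniform margin at the next mirror step. Since $\gamma_i\le\bar g_i$, each forbidden entry contracts by a fixed factor or lands on the floor. For $i\in V_k$, (B1) makes $g_{ik}$ the smallest gradient in the row. Hence $\gamma_i\ge g_{ik}$, and $\pi_{ik}$ does not decrease. This proves the claim.

After O(u) steps, all forbidden entries equal τ. From then on, for $i\in V_k$, the entry $\pi_{i,y(i)}$ is nonincreasing. Every step that does not put it on the floor contracts $\pi_{i,y(i)}/\pi_{ik}$ by a fixed factor. This ratio lies in $[\tau,1/\tau]$, so the run terminates at $y^V$ after O(u) further steps. □

## C Verification of the Construction

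We use the $2^m$ patterns with $V_k\in\{A_k,\{d_k\}\}$. Put $\delta_1=\delta/(8m)$.

**Proposition 2.** *There is ℓ, depending only on m and n, such that for every ε > 0 and all sufficiently small κ, the instance of Section 4 satisfies (A1), (A2), (B1), and (B2) with $\theta=\frac12-3\delta_1$.*

As κ → 0, the data W and λ converge to limits that do not depend on ε. We refer to this limit as κ = 0.

### C.1 Gains and margins

**Step 1 (exact gains).** Let $c_l^*$ be the centroids of the occupied clusters and $s_l^*$ their masses. Decompose (3) into mean and variance within each occupied cluster. Up to a term independent of p,

$$Q_i(p)=\sum_ls_l^*\big((c(p)-a_i)^\top\Sigma^{-1/2}c_l^*\big)^2=|c(p)-a_i|^2,$$

because $\sum_ls^*_lc_l^*c_l^{*\top}=\Sigma$. Since $2\lambda\mu_i=|\bar a|^2$,

$$\rho_i(p)=|a_i-c^*_{y(i)}|^2-|\bar a|^2-|a_i-c(p)|^2 . \tag{14}$$

For an active node, the first two terms sum to $R_i$.

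**Step 2 (B1).** Work at κ = 0, in a configuration as in (B1). We have $\Sigma=(\ell^2/N)I+O(1)$ as ℓ → ∞. In (1), the landmarks j contribute $(1+O(\ell^{-2}))|a_i-c(p_k)|^2$. The bulk nodes j contribute $O\big((|a_i|+|c(p_k)|)^2/\ell^2\big)$. The regularization term has size at most $\alpha^2\le10^{-4}$.

A landmark therefore has gradient O(1) in its own column and of order $\ell^2$ in every other column. A bulk node has gradient of order $\ell^2$ in every landmark column.

The ballast lies at

$$a_B=\frac{\mathbf e_0}{100}-\frac1{n_0}\sum_k(n\mathbf f_k+\mathbf f'_k),\qquad |a_B|\le\frac1{50}.$$

The bulk centroid of $\tilde\pi$ also has norm at most 1/50. Indeed, in units of one node, its total weight is at least $n_0$, and its vector sum has norm at most $n_0/100+2n\sqrt m$. The spare centroids are $\mathbf f_k$ or $\mathbf f'_k$. For large ℓ, the remaining gradients are thus within 1/10 of the following values.

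| Node | Own spare column | Bulk column | Other spare columns |
|---|---|---|---|
| in some $V_k$ | 0 | 1 | 2 |
| other community node or decoy | none | 1 | 2 |
| survivor or ballast | none | 0 | 1 |

In each row, every forbidden gradient exceeds every allowed one. This proves (B1) at κ = 0. Fix such an ℓ. By compactness, (B1) holds for small κ.

**Step 3 (A1 and A2).** The first part of (A1) follows from (B1) at $\pi=\tilde\pi=\pi^y$.

Let $c=c_1\mathbf e_k+c_2\mathbf f_k+c_3\mathbf f_k'$ lie in the convex hull of 0 and the active vectors with index k. By (14), the gains at this centroid are

$$\begin{aligned}\rho_{v_k}&=-r_k-(c_1-2\kappa)^2-c_2^2-c_3^2,\\ \rho_{A_k}&=\zeta^2\sigma^2-(c_1-\kappa)^2+2c_2-c_2^2-c_3^2,\\ \rho_{d_k}&=\kappa^2/16-(c_1-\kappa/2)^2+2c_3-c_2^2-c_3^2 .\end{aligned} \tag{15}$$

All other gains are negative for small κ:

- An active node with another index has gain $R_i-|a_i|^2-|c|^2<-|c|^2$, since $\sigma=O(\kappa^3)$.
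- A landmark has gain of order $-\ell^2$.
- The ballast has gain $2a_B\cdot(c-\bar a)-|c|^2\le-\alpha/50+O(\kappa)$, since $a_B\cdot c\le0$ at κ = 0.

At $c=2\kappa\mathbf e_k$, the survivor has gain $-r_k\ge-\kappa^2/2$. Every other gain is at most $-\kappa^2+O(\kappa^6)$. This proves (A1). Equation (14) gives Γ ≤ 2, so (A2) follows from the choice of the $r_k$.

### C.2 The floor-scale orbits

It remains to prove (B2). Fix k. Throughout, η is fixed and asymptotic notation refers to κ → 0.

By Step 3 above, an orbit from the ray $w_k(x)$ has only three variables: the weight w of $v_k$, the common weight z of the nodes of $A_k$, and the weight z′ of $d_k$. All other coordinates remain 1. Put $Z=N+(w-1)+n(z-1)+(z'-1)$. Since $\sum_ia_i=0$,

$$c_1=\kappa\,\frac{2(w-1)+n(z-1)+\frac12(z'-1)}Z,\qquad c_2=\frac{n(z-1)}Z,\qquad c_3=\frac{z'-1}Z .$$

Always $0\le c_1\le2\kappa$. Because $\rho_{v_k}\le-r_k$, the weight w decreases until it reaches 1. When z′ = 1,

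$$c_1-\kappa=\kappa\,(w-N-1)/Z. \tag{16}$$

**Step 1 (a scalar limit).** Put $x_*=\log(N+1)$, and choose $s_0\in b+\mathbb Z$ with $s_0>\zeta+2$. Start at $w_k(x_*+s\Delta)$ with $s\in[s_0-\frac14,s_0+\frac34]$. For each fixed t, uniformly in s, we have $z'_t=1$ and

$$\log w_t=x_*+(s-t+o(1))\Delta,\qquad\log z_t=\eta\sigma^2(Y_t+o(1)),$$

where

$$Y_0=0,\qquad Y_{t+1}=\max\{0,\ (1+1/b)Y_t+\zeta^2-(s-t)^2\}. \tag{17}$$

Indeed, if these formulas hold at time t, then $Z=2N+o(1)$. Equations (5) and (16) give

$$c_1-\kappa=\sigma(s-t+o(1)),\qquad 2c_2=\sigma^2(Y_t/b+o(1)).$$

Now (15) gives $\eta\rho_{v_k}=-(1+o(1))\Delta$ and $\rho_{d_k}<0$, and the formulas follow at time t+1.

**Step 2 (solving the scalar recurrence).** The polynomial $\Pi(s)=b[(s-b)^2-\frac1{16}]$ satisfies

$$\Pi(s-1)=(1+1/b)\Pi(s)+\zeta^2-s^2 .$$

Hence $E_t=Y_t-\Pi(s-t)$ obeys

$$E_0=-\Pi(s),\qquad E_{t+1}=\max\{-\Pi(s-t-1),\ (1+1/b)E_t\}.$$

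We distinguish two windows.

*Window I: $|s-s_0|\le\frac14-\delta_1$.* At the positive integer time $t=s_0-b$, the value $\Pi(s-t)$ is negative and bounded away from zero. From then on, $E_t$ is positive and grows geometrically. Thus $Y_t/t^2\to\infty$, uniformly on the window.

*Window II: $|s-s_0-\frac12|\le\frac14-\delta_1$.* All values $\Pi(s-t)$ are bounded below by a positive constant, so all $E_t$ are bounded above by a negative constant. While Y is positive, E is multiplied by $1+1/b$ at each step, whereas Π grows only quadratically. Since Y ≥ 0, we must have $Y_t=0$ at some time $t>s+\zeta+1$, bounded uniformly on the window.

**Step 3 (window I settles on the community).** Consider times $1\le t\le1/\kappa$ up to which $c_2\le\kappa$ and z′ = 1. There $|\rho_{v_k}|\le6\kappa^2$, so $|\log w_t-x_*|=O(\kappa^2t)$. By (16),

$$|c_1-\kappa|\le C\sigma t=O(\kappa^2),$$

with C independent of t and κ. Thus the decoy has negative gain, and z′ remains 1. Also $Z=(N+w-1)/(1-c_2)\le3N$.

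Put $\widehat Y_t=\log z_t/(\eta\sigma^2)$. Since $2c_2-c_2^2\ge c_2\ge n\log z/(3N)$, we obtain

$$\widehat Y_{t+1}\ge\Big(1+\frac1{3b}\Big)\widehat Y_t-C^2t^2 .$$

By Steps 1 and 2, there is a fixed $t_1$ with $(1+1/t_1)^2\le1+1/(6b)$ and $\widehat Y_{t_1}\ge6bC^2t_1^2$ for all small κ. The bound $\widehat Y_t\ge6bC^2t^2$ then propagates, with $\widehat Y_{t+1}\ge(1+1/(6b))\widehat Y_t$. Hence $c_2$ exceeds κ within $O(\log(1/\kappa))$ steps, while z′ is still 1.

Whenever $c_2>\kappa$ and z′ = 1, (15) gives

$$\rho_{A_k}\ge\kappa-\kappa^2>0,\qquad \rho_{d_k}\le\kappa^2/16-c_2^2<0 .$$

Then z increases, w does not increase, and z′ stays 1. So $c_2$ increases and these inequalities persist. The orbit settles on $A_k$.

**Step 4 (window II settles on the decoy).** At the time found in Step 2, the second argument of the maximum in (17) is at most −1. For small κ, the next step therefore gives z = 1 exactly.

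Put $\tilde c(w)=2\kappa(w-1)/(N+w-1)$, which increases with w. From this time on, $\tilde c(w)<\kappa-\zeta\sigma$. While z = 1,

$$c_1=(1-c_3)\,\tilde c(w)+c_3\,\kappa/2<\kappa-\zeta\sigma .$$

Thus $\rho_{A_k}<0$, and z equals 1 forever.

Suppose that $c_3\le\kappa$ at all later times. Then $\log w$ decreases by between $\eta r_k$ and $6\eta\kappa^2$ per step until it is clipped. So there are $\Omega(\kappa^{-2})$ consecutive steps with $|\tilde c(w)-\kappa/2|\le\kappa/8$. During them, $|c_1-\kappa/2|\le\kappa/8$ and Z ≤ 3N, which gives

$$\rho_{d_k}\ge\frac{\kappa^2}{32}+c_3,\qquad c_3\ge\frac{\log z'}{3N}.$$

Hence $\log z'$ reaches $\eta\kappa^2/32$ in one step, and then grows by a factor of at least $1+\eta/(3N)$ per step. This forces $c_3>\kappa$ within $O(\log(1/\kappa))$ steps, a contradiction.

Once $c_3>\kappa$, we have $\rho_{d_k}\ge\kappa-\kappa^2>0$, and $c_3$ keeps increasing. The orbit settles on $\{d_k\}$.

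**Step 5 (pulling the windows back).** On the ray with $x\ge x_*+(\zeta+1)\Delta$, all gains are negative. There 𝒯 acts by

$$f(x)=x-\eta\Big(r_k+\frac{4\kappa^2N^2}{(N-1+e^x)^2}\Big).$$

This formula defines an increasing diffeomorphism of ℝ with $f'\ge1$ and $\int_{\mathbb R}|f''|=O(\kappa^2)$.

In the coordinate x, each window lies on this part of the ray and has length $(\frac12-2\delta_1)\Delta$. If x′ is its right endpoint, it is contained in $\mathcal J_0=[f(x'),x']$, which has length $(1+o(1))\Delta$.

The intervals $\mathcal J_j=f^{-j}(\mathcal J_0)$ have disjoint interiors and tend to infinity. Their lengths tend to $\eta r_k$. By the chain rule, $\log(f^j)'$ varies on $\mathcal J_j$ by at most

$$\sum_{i=1}^j\int_{\mathcal J_i}|f''|=O(\kappa^2).$$

So the j-th preimage of the window is an interval that occupies a fraction $\frac12-2\delta_1+o(1)$ of $\mathcal J_j$, uniformly in j. For small κ and all large j, its length exceeds $(\frac12-3\delta_1)\eta r_k$. This proves (B2) and completes the proof of Proposition 2. □

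## D Heat Kernels and the Consistency Horizon

**Lemma 3 (Realization on a graph).** *Let W′ be symmetric positive definite, and let $a_\chi$ be the largest eigenvalue of $\mathbf{11}^\top+\chi W'$. For small χ > 0, the matrix $D=(\mathbf{11}^\top+\chi W')/a_\chi$ is a heat kernel of the normalized Laplacian of a complete graph with positive weights and loops.*

*Proof.* As χ → 0, we have $a_\chi\to N$, and the positive unit top eigenvector ψ tends to $\mathbf 1/\sqrt N$. By interlacing, the other eigenvalues of $\mathbf{11}^\top+\chi W'$ lie in $[\chi\lambda_{\min}(W'),\chi\lambda_{\max}(W')]$. Therefore

$$H:=-\log D=\log(1/\chi)\,(I-\psi\psi^\top)+O(1),\qquad H\psi=0 .$$

For small χ, the off-diagonal entries of H are negative. Take $t_{\rm heat}>\max_iH_{ii}$, and give the pair (i,j) the weight $\psi_i\psi_j(I-H/t_{\rm heat})_{ij}>0$. Node i then has degree $\psi_i^2$, and the normalized Laplacian is $H/t_{\rm heat}$. □

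*Proof of Theorem 1.* **Step 1 (the quadratic instance).** Fix ℓ from Proposition 2. Choose ε so large that

$$2KB_{\max}<\delta\varepsilon,\qquad e^{\eta G}<1+\delta$$

hold at κ = 0. Then take κ small enough that these inequalities and Proposition 2 hold.

Apply Proposition 1 with $\theta'=\frac12-4\delta_1$, for which $(\theta')^m\ge(1-\delta)2^{-m}$. Together with Lemma 1, it gives parts 1–4 on an open neighborhood 𝒰 of the instance $(W,\mu,\lambda,\varepsilon,x^2/2)$.

**Step 2 (change of relation and generator).** Add a small positive multiple of I to W. This gives a positive definite W′ whose instance is still in 𝒰. Form D as in Lemma 3, and put

$$\Theta=\frac{\chi^2\varphi''(1/N)}{a_\chi^2},\qquad \varphi_\chi(x)=\Theta^{-1}\varphi\Big(\frac{1+\chi x}{a_\chi}\Big).$$

As χ → 0, we have $\varphi_\chi''\to1$ uniformly on compact sets. So $(W',\mu,\lambda,\varepsilon,\varphi_\chi)\in\mathcal U$ for small χ.

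The affine map $x\mapsto(1+\chi x)/a_\chi$ carries the prototype updates of this instance to those of $(D,\mu,\Theta\lambda,\Theta\varepsilon,\varphi)$. It multiplies the gradients and $\overline L_{\rm rel}$ by Θ. The two instances therefore generate identical plans at every floor, and the second satisfies parts 1–4.

With the affine map held fixed, small perturbations of the graph and parameters correspond to small perturbations within 𝒰. This proves persistence. □

*Proof of Corollary 1.* By Lemma 1, all entries of the zero-floor run are at least $\pi_{\min}e^{-\eta GJ}$ during J blocks. Any smaller floor is inactive, so the two runs coincide. For larger floors, their distance is at most 2. This gives the logarithmic horizon and $C_J\le2e^{\eta GJ}/\pi_{\min}$.

In Theorem 1, there is C such that, for each large u in part 4, the floored run has terminated after Cu blocks. It is then within O(τ) of $\pi^{y^S}\ne\pi^y$, while the zero-floor run tends to $\pi^y$. For every large J, some such u lies in $[J/C-U_0,\,J/C]$. Hence $C_J\ge c'e^{J/C}$ for a constant $c'>0$. □

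## E Uniform-in-Time Floor Consistency

*Proof of Theorem 2.* Index the mirror steps by s. Let $x^s$ and $\hat x^s$ collect the entries with $k\ne y(i)$ in the zero-floor and floored runs, respectively. These entries determine the plans. Put $E_s=\max_{s'\le s}\|x^{s'}-\hat x^{s'}\|_1$.

**Step 1 (gradients).** We claim that the gradients of the two runs satisfy $\|g^s-\hat g^s\|_\infty\le CE_s$, with C independent of s and τ.

Let $s_k$ be the mass of zero-floor column k at the start of the current block. The two shapes of that column differ by $O(E_s/s_k)$ in $\ell_1$. In (1), first change the shapes while keeping the zero-floor plan.

- In case (a), the masses $s_k$ are bounded below, so the change is $O(E_s)$.
- In case (b), shape k enters only through $D'_{kk}$. Its cost multiplies entries of column k, whose total mass is at most $e^{\eta G}s_k$. The change is again $O(E_s)$.

Changing the plan at fixed shapes costs a further $O(E_s)$. This proves the claim.

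**Step 2 (contraction).** With $q_{ik}=e^{-(g_{ik}-g_{i,y(i)})/\varepsilon}$, the zero-floor step is

$$\mathcal S(x,g)_{ik}=\frac{\mu_i\,x_{ik}\,q_{ik}}{\mu_i-\sum_{l\ne y(i)}x_{il}(1-q_{il})}.$$

At x = 0, its derivative in x is diagonal with entries $q_{ik}$. Its derivative in g is $O(\|x\|_1)$.

Suppose g has margin ν and $\|x\|_1,\|\hat x\|_1\le r$. For small r, there are constants $\vartheta<1$ and C′, independent of r, such that

$$\|\mathcal S(x,g)-\mathcal S(\hat x,\hat g)\|_1\le\vartheta\|x-\hat x\|_1+C'r\|g-\hat g\|_\infty .$$

Imposing the floor can only lower $\gamma_i$, so it raises each entry by at most τ. The row sums are unchanged, so it changes one step by at most $2NK\tau$ in $\ell_1$, as also shown in Anonymous (2026, Appendix C). Fix r with $\vartheta'=\vartheta+CC'r<1$. Under the stated conditions,

$$\|x^{s+1}-\hat x^{s+1}\|_1\le\vartheta'E_s+2NK\tau .$$

**Step 3 (induction).** Choose $s_0$ after which the zero-floor run has margin ν and $\|x^s\|_1\le r/2$. For small τ, the two runs coincide up to step $s_0$, and $2NK\tau/(1-\vartheta')\le r/2$. Induction with Step 2 then keeps $\|\hat x^s\|_1\le r$ for $s\ge s_0$ and gives

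$$E_s\le\frac{2NK\tau}{1-\vartheta'}\qquad\text{for all }s .$$

The full plans differ by at most $2E_s$ in $\ell_1$, and hence in Frobenius norm. □
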